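\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\rank}{rank}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Copt}{C^{opt}}
\newcommand*{\intint}[2][1]{#1\!:\!#2}

\begin{document}

\title{An FPTAS for the $\Delta$-modular Multidimensional Knapsack Problem
Without Cost Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The $\Delta$-modular Knapsack Problem Without Cost Scaling}
\institute{}
\maketitle

\begin{abstract}
Gribanov proved that the $m$-dimensional bounded knapsack problem with a
$\Delta$-modular matrix has an FPTAS of arithmetical complexity
$O(T_{LP} \cdot (1/\varepsilon)^{m+3} \cdot (2m)^{2m+6} \cdot \Delta)$, where
$T_{LP}$ is the complexity of linear programming.

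This note gives a simpler proof. We run the exact dynamic program by weights on
the most expensive items, stop when an item is cheap compared with the value
reached, and complete each table entry by a rounded LP solution. No preliminary
estimate of the optimum is needed, and the costs are never scaled.

The bound also improves, to
$O(T_{LP} \cdot (1/\varepsilon)^{m+1} \cdot (2m)^{m+1} \cdot \Delta)$. For fixed
$m$ this is $O(n \cdot (1/\varepsilon)^{m+1} \cdot \Delta)$.
\end{abstract}

\section{Introduction}

\subsection{Basic Definitions And Notations}

We write $\intint n$ for $\{1,\dots,n\}$ and $\ZZ_+$ for the non-negative
integers. For a matrix $A$, the symbol $A_{IJ}$ stands for the sub-matrix with
rows $I$ and columns $J$. In $A_{I*}$ all columns are kept, and in $A_J$ all rows
are kept. The $j$-th column is $A_j$, and $x_J$ is the restriction of a vector
$x$ to $J$.

\begin{definition}
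For a non-zero matrix $A \in \ZZ^{m \times n}$, let $\Delta(A)$ be the largest
absolute value of its minors of order $\rank(A)$. The matrix is
\emph{$\Delta$-modular} if $\Delta(A) \leq \Delta$.
\end{definition}

\subsection{Description of Results and Related Work}

An instance of \emph{the bounded $m$-dimensional knapsack problem} consists of a
non-zero matrix $A \in \ZZ_+^{m \times n}$ and vectors $b \in \ZZ_+^m$ and
$c, u \in \ZZ_+^n$:
\begin{gather}
    c^\top x \to \max \notag\\
    \begin{cases}
    A x \leq b \\
    0 \leq x \leq u \\
    x \in \ZZ^n.
    \end{cases}\tag{$m$-BKP}\label{main_prob}
\end{gather}
We call $Ax$ the \emph{weight} of $x$ and $c^\top x$ its \emph{cost}, and we
denote the optimal cost by $\Copt$. The instance is $\Delta$-modular if $A$ is.
Let $T_{LP}$ bound the number of arithmetic operations needed to find an optimal
vertex of the LP relaxation of an instance with at most $n$ variables. This
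includes reading the matrix, so $T_{LP} \geq mn$.

For $m = 1$, an FPTAS was found by O.~Ibarra and C.~Kim \cite{IK}. For $m = 2$,
an FPTAS would imply $P = NP$ \cite{NoFPTAS}, and an EPTAS would imply
$W[1] = FPT$ \cite{NoEPTAS}. The classical PTASes for fixed $m$
\cite{CKPP,CHW,FC} guess about $m/\varepsilon$ most expensive items of an optimal
solution and round an LP for the rest. A faster PTAS appeared recently in
\cite{BKW}.

The main theorem of D.~V.~Gribanov's paper \cite[Theorem~1]{Grib} gives an FPTAS
for the $\Delta$-modular \ref{main_prob} with the arithmetical complexity
\begin{equation}\label{old_bound}
O(T_{LP} \cdot (1/\varepsilon)^{m+3} \cdot (2m)^{2m+6} \cdot \Delta).
\end{equation}
We know of no other proof of this theorem. We prove it in the following stronger
form.

\begin{theorem}\label{main_th}
There is a deterministic algorithm that, given a $\Delta$-modular
\ref{main_prob} and $\varepsilon \in (0,1)$, finds a feasible solution of cost at
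least $(1-\varepsilon)\,\Copt$ with the arithmetical complexity
$$
O(T_{LP} \cdot (1/\varepsilon)^{m+1} \cdot (2m)^{m+1} \cdot \Delta).
$$
\end{theorem}
Section \ref{proof_sec} contains the proof. The hidden constant is absolute, the
rank of $A$ is arbitrary, and the algorithm does not need to know $\Delta$.

For fixed $m$, the algorithm of N.~Megiddo and A.~Tamir \cite{MT} solves the LP
relaxation in $O(n)$ operations.\footnote{The only property of a vertex that we
use is that it has at most $m$ fractional coordinates. Any optimal point can be
brought to this form in $O(m^3 n)$ operations. While some $m+1$ coordinates lie
strictly between their bounds, move along a linear dependence of their columns
until one of them reaches a bound. By optimality, the cost does not change.}

\begin{corollary}\label{main_cor}
If $m$ is fixed, then $O(n \cdot (1/\varepsilon)^{m+1} \cdot \Delta)$ operations
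suffice.
\end{corollary}

\begin{remark}[What becomes simpler?]
The proof in \cite{Grib} follows the scheme of \cite{IK}. It estimates $\Copt$
within a factor $m+1$ by a greedy algorithm. From this estimate and two
parameters it derives a threshold for heavy items and a unit for rounding their
costs. It then stores a set of weights for each rounded cost, runs the greedy
algorithm for each cost and weight, and balances two different errors.

Cost scaling serves to keep a table small, but here the number of weights is
already small. We therefore store one exact cost for each weight. The values in
this table are lower bounds on $\Copt$, so the table itself shows where the heavy
items end. This removes the greedy algorithm, the scaling, the dynamic program by
costs and the balancing of errors. One parameter and one source of error remain.
\end{remark}

\begin{remark}[Which ideas are borrowed?]
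The division into heavy and light items goes back to \cite{IK}. Counting the
weights of short solutions (Lemma \ref{count_lm}) is the key idea of \cite{Grib},
and the constant we use appears in \cite[Lemma~1]{GSMP}. We include a complete
proof. Ordering the items by cost and rounding an LP on the cheap ones comes from
\cite{CHW,FC}. There the cut in the order depends on the guessed solution, while
here one cut serves all solutions. The dynamic program is Bellman's \cite{BELL},
kept in sorted lists as in \cite{LAW,NU}. Replacing sorting by repeated medians
is a device from \cite{BZ,LAW}.
\end{remark}

\section{Proof of the Theorem \ref{main_th}}\label{proof_sec}

\subsection{The Stopping Rule}

Put $k = \lceil m/\varepsilon \rceil$. For the analysis, number the items so that
$c_1 \geq \dots \geq c_n$, breaking ties by position in the input. For
$I \subseteq \intint n$, let $X(I)$ be the set of feasible solutions that vanish
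outside $I$, and let $C(I)$ be their largest cost. Call an item $j$ \emph{heavy}
if
$$
C(\intint j) < k\, c_j,
$$
and \emph{light} otherwise. As $j$ grows, the left side does not decrease and the
right side does not increase. Hence the heavy items form a prefix
$H = \intint s$, possibly empty. For the set $L$ of light items, the definition
gives
\begin{equation}\label{light_ineq}
c_j \leq C(\intint j)/k \leq \Copt/k \qquad \text{for all } j \in L.
\end{equation}

\subsection{Dynamic Programming by Weights}

We now show that the heavy items can be handled exactly. Put
$N = (2k-1)^m \cdot \Delta$.

\begin{lemma}\label{count_lm}
The vectors $x \in \ZZ^n$ with $\|x\|_1 \leq k-1$ have at most $N$ different
weights $Ax$.
\end{lemma}
\begin{proof}
Let $r = \rank(A)$, and let $B = A_{IJ}$ be an $r \times r$ sub-matrix with
$|\det B| = \Delta(A)$. The rows of $A_{I*}$ span the row space of $A$, so $Ax$
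is determined by $w = B^{-1} A_{I*}\, x$. By Cramer's rule and the maximality of
$|\det B|$, all entries of $B^{-1} A_{I*}$ lie in $[-1,1]$. Thus
$\|w\|_\infty \leq k-1$. Moreover, $w$ belongs to the lattice $B^{-1}\ZZ^r$,
which is a union of $|\det B| \leq \Delta$ translates of $\ZZ^r$. Each translate
has at most $(2k-1)^r$ points in the cube $[-(k-1),k-1]^r$. \qed
\end{proof}

Let the table $DP(I)$ contain one pair $(y,p)$ for each weight $y$ attained on
$X(I)$, where $p$ is the largest cost of a solution in $X(I)$ of weight $y$. The
table is stored as a list, ordered lexicographically by $y$. In particular,
$DP(\emptyset) = \{(0,0)\}$. The next algorithm inserts one more item, and gives
up if a cost becomes too large.

\begin{algorithm}[H]
\caption{Insertion of an item}\label{insert_alg}
\begin{algorithmic}[1]
\REQUIRE $DP(I)$, an item $j \notin I$, and $\tau \geq 0$ with $\tau \leq c_i$
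for all $i \in I' = I \cup \{j\}$;
\STATE $D := \emptyset$;
\FOR{$t := 0$ {\bf to} $\min\{u_j,k\}$}
    \STATE $S := \{(y + t A_j,\, p + t c_j) \colon (y,p) \in DP(I),\
    y + t A_j \leq b\}$;
    \STATE {\bf if} a pair of $S$ has cost at least $k\tau$ {\bf then return}
    ``overflow'';
    \STATE merge $S$ into $D$, keeping the larger cost when two weights coincide;
\ENDFOR
\RETURN $D$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{insert_lm}
If $C(I') \geq k\tau$, then Algorithm \ref{insert_alg} overflows. Otherwise it
returns $DP(I')$, and $|DP(I')| \leq N$. In both cases it uses $O(mkN)$
operations, provided that $|DP(I)| \leq N$.
\end{lemma}
\begin{proof}
Every pair formed in Line 3 equals $(Ax, c^\top x)$ for some $x \in X(I')$. So an
overflow implies $C(I') \geq k\tau$.

Suppose there is no overflow. Then $x_j < k$ for all $x \in X(I')$. Indeed,
otherwise $u_j \geq k$ and $k A_j \leq b$, and for $t = k$ the pair of weight $0$
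would produce a cost of at least $k c_j \geq k\tau$. Thus the loop tries every
possible value of $x_j$. Since $A \geq 0$, setting $x_j$ to zero in $x \in X(I')$
gives a solution in $X(I)$. It follows that $D = DP(I')$ at the end, and hence
$C(I') < k\tau$.

In either case, a pair that enters $D$ satisfies
$\tau \|x\|_1 \leq c^\top x < k\tau$, so $\|x\|_1 \leq k-1$. By Lemma
\ref{count_lm}, $|D| \leq N$ at all times. A translation preserves the
lexicographic order, so $S$ is already sorted, and each of the at most $k+1$
iterations takes $O(mN)$ operations. \qed
\end{proof}

\begin{lemma}\label{table_lm}
The set $H$ and the table $DP(H)$ can be computed in $O(nmkN)$ operations, and
$|DP(H)| \leq N$.
\end{lemma}
\begin{proof}
If the input is sorted, insert the items $j = 1,2,\dots$ in turn, each with
$\tau = c_j$. By Lemma \ref{insert_lm}, the first overflow occurs at the first
light item, if there is one. The last completed table is $DP(H)$, and it has at
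most $N$ pairs.

For unsorted input we avoid the $O(n \log n)$ operations of sorting by bisection.
We use the fact that the element of a given rank among $d$ numbers can be
selected in $O(d)$ operations \cite{SELECT}. Maintain bounds $l \leq s \leq h$,
the table $DP(\intint l)$, and the unsorted set of items $l+1,\dots,h$. Initially
$l = 0$ and $h = n$. While $l < h$, select the item $j = \lceil (l+h)/2 \rceil$,
and insert the items $l+1,\dots,j$ in any order, all with $\tau = c_j$. By Lemma
\ref{insert_lm}, an overflow occurs exactly when $j$ is light. In that case
return to the old table and put $h := j-1$; otherwise put $l := j$. A round takes
$O((h-l)\,mkN)$ operations and at least halves $h-l$, which gives the bound. \qed
\end{proof}

With each new pair we also store $j$, $t$ and a pointer to the pair it came from.
A solution realizing a pair of $DP(H)$ can then be read off in $O(n)$ operations.

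\subsection{Putting Things Together}

\begin{algorithm}[H]
\caption{The approximation scheme}\label{main_alg}
\begin{algorithmic}[1]
\STATE compute $H$, $L$ and $DP(H)$ by Lemma \ref{table_lm};
\FORALL{$(y,p) \in DP(H)$}
    \STATE read off $x_H$ of weight $y$ and cost $p$;
    \STATE find an optimal vertex $z$ of the linear program
    $$
    \max\{c_L^\top z \colon A_L z \leq b - y,\ 0 \leq z \leq u_L,\
    z \in \RR^{L}\};
    $$
    \STATE put $x_L := \lfloor z \rfloor$ and record the candidate
    $x = (x_H, x_L)$;
\ENDFOR
\RETURN a candidate of the largest cost.
\end{algorithmic}
\end{algorithm}

Each linear program is bounded, and it is feasible because $y \leq b$. (If
$L = \emptyset$, then $z$ is the empty vector.) Since $A \geq 0$, rounding down
preserves the constraints, so every candidate is feasible.

Let $x^*$ be an optimal solution, and consider the iteration with
$y = A_H x^*_H$. Then $p \geq c_H^\top x^*_H$ by the definition of the table.
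Also $c_L^\top z \geq c_L^\top x^*_L$, because $x^*_L$ is feasible for the linear
program. The vertex $z$ satisfies $|L|$ linearly independent constraints with
equality, and at most $m$ of them are rows of $A_L$. The others fix coordinates
at their integer bounds, so at most $m$ coordinates of $z$ are fractional. By
\eqref{light_ineq}, the cost of the candidate is
$$
p + c_L^\top \lfloor z \rfloor
\;\geq\; p + c_L^\top z - \frac{m}{k}\,\Copt
\;\geq\; (1-\varepsilon)\,\Copt.
$$

By Lemma \ref{table_lm} and the inequality $T_{LP} \geq mn$, the algorithm uses
$$
O(nmkN + T_{LP} \cdot N) = O(T_{LP} \cdot kN)
$$
operations. Finally, $k \leq m/\varepsilon + 1 \leq 2m/\varepsilon$ and
$$
N \leq (2m/\varepsilon + 1)^m \cdot \Delta
\leq \sqrt{e} \cdot (2m/\varepsilon)^m \cdot \Delta.
$$
The total is $O(T_{LP} \cdot (2m/\varepsilon)^{m+1} \cdot \Delta)$, and Theorem
\ref{main_th} is proved. \qed

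\section*{Conclusion}

An FPTAS for the $\Delta$-modular \ref{main_prob} results from stopping the exact
dynamic program at the first item $j$ with
$C(\intint j) \geq \lceil m/\varepsilon \rceil\, c_j$. Before this item, all
feasible solutions are short, so the table is small. From this item on, all items
are cheap, so LP rounding is accurate. This proves the main theorem of
\cite{Grib} and lowers the bound \eqref{old_bound} by the factor
$(2m)^{m+5}/\varepsilon^2$.

\end{document}
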